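\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\cS}{{\cal S}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cN}{{\cal N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{property}{{\bf Property}}

\begin{document}

\title{Optimal frames for Dynamic-Frame Aloha with known backlog: arbitrary slot
probabilities on the collision channel, large backlogs on other channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barletta, Borgonovo and Cesana showed that Dynamic-Frame Aloha with known backlog $n$,
uniform slot selection and a collision channel is fastest when each frame has $n$ slots, the
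length that maximizes the throughput of the frame. We extend this theorem in two directions.
On the collision channel we prove, for every $n\ge2$, that the uniform frame of $n$ slots is
the unique optimum among all lengths and all slot probabilities common to the tags. For uniform
selection on a class of channels that allows multi-packet reception, unequal slot durations and
frame overhead, we show that the optimal length is the integer nearest to
$n/\lambda-\alpha-b(\zeta-\psi'(\ln n))+o(1)$, and that the minimal mean identification time is
$n/\eta-\zeta\ln n+\psi(\ln n)+O(\ln n/n)$. The constants are explicit, and $\psi$ is a periodic
function obtained as a limit. It follows that with $M$-packet reception, equal slots and no
overhead, maximizing the throughput of each frame is optimal if and only if $M=1$.
\end{abstract}

\section{Introduction}

Random access with retransmissions began with Aloha \cite{abramson}, and it is now the usual way
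for a radio frequency identification reader to collect the identities of a set of tags. In
Dynamic-Frame Aloha (DF-Aloha) \cite{schoute} the reader announces a frame of $r$ slots, and each
unidentified tag answers in one slot drawn at random. The tags that fail form the backlog of the
next frame. In this paper the reader knows the backlog $n$ at the start of each frame, and frames
always run to their end.

There are two ways to select $r$. The \emph{local} rule maximizes the throughput of the current
frame, which on the collision channel gives $r=n$. The \emph{optimal} rule minimizes the mean
length of the whole identification period (IP). The two need not agree, since a frame also
determines the backlog from which the later frames start.

Barletta, Borgonovo and Cesana \cite{bbc} showed that they do agree on the collision channel with
uniform slot selection. They also obtained $L(n)=ne-\zeta\ln n+O(1)$ for the mean IP, with
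$\zeta=-0.5/\ln(1-e^{-1})$. Their argument applies beyond thresholds on $n$ that are not made
explicit, and uses numerical verification below them. Frame lengths have also been computed by
dynamic programming, by Zhu and Yum \cite{zhu} for a population known in distribution and by
Zanella \cite{zanella} for a known population with costly feedback. Restarting frames does not
raise the asymptotic efficiency above $e^{-1}$ \cite{restart}. For multi-packet reception, a frame
length is derived in \cite{pudasaini} from a single-frame criterion. We know of no earlier result
on the optimality of uniform slot selection for the IP, or on the exact optimal length outside the
setting of \cite{bbc}, apart from such computations.

Here we first enlarge the set of strategies. On the collision channel, let the reader announce any
probability vector on the slots, from which the tags draw independently. Theorem
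\ref{th:collision} shows that for every $n\ge2$ the uniform frame of $n$ slots is still the only
optimal one. It also shows that a uniform frame of another length loses, over the whole IP, at
least one sixth of the slots that it wastes locally. The proof has no unspecified threshold.

We then change the channel, keeping uniform selection. We allow any channel with bounded mean slot
durations, boundedly many identifications per slot, vanishing yield in overloaded slots, and a unique
nondegenerate best load (the precise conditions are A1--A3 below). Theorem \ref{th:expansion} gives
the minimal mean IP with error $O(\ln n/n)$, which sharpens the $O(1)$ of \cite{bbc}. Theorem
\ref{th:main} locates the optimal length for large $n$, up to a vanishing uncertainty in the
rounding. It also shows that the agreement found in \cite{bbc} is exceptional. For instance, with
$M$-packet reception, $M\ge2$, equal slots and no overhead, the local rule is not optimal on a set of
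backlogs of positive lower density, although its total loss stays bounded.

The study of the error $ne-L(n)$ through stochastic dominance is taken from \cite{bbc}. Periodic terms
in $\ln n$ are familiar from leader election. Janson, Lavault and Louchard \cite{jll} obtain a locally
Lipschitz one for the number of rounds of an uncontrolled, stochastically monotone chain. Our chain is
controlled and need not be monotone, and we need the derivative of the periodic term. We have no closed
form for this term.

The analysis begins with explicit bounds on the increments of $L(n)$ (Theorem \ref{th:increments}),
from which Theorem \ref{th:collision} follows. For general channels, three lemmas show that the mean IP,
less its two leading terms, is bounded, then slowly varying, and then close to a smooth function of
$\ln n$. Theorems \ref{th:expansion} and \ref{th:main} follow. Appendix \ref{app:A} proves the dominance
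relations, and Appendix \ref{app:B} collects properties of a single frame.

\section{Analysis}

Let $\cS$ be the number of tags identified in a frame that starts with backlog $n$, and let
$\cR=n-\cS$. For uniform selection among $r$ slots we write $\cS_{n,r}$, $\cR_{n,r}$ and
$S_{n,r}=\E\cS_{n,r}$, and we drop the second subscript when $r=n$. The falling factorial is denoted by
$(x)_k$.

\subsection{The collision channel}

Here all slots have unit length, and a tag is identified exactly when it is alone in its slot. Thus
$S_{n,r}=n(1-1/r)^{n-1}$. We set
\[
\theta_n=(1-1/n)^{n-1}=S_n/n,\qquad u_n=eS_n-n,\qquad P_n=\PR(\cR_n=0)=n!/n^n .
\]
A frame never leaves exactly one tag, so we work on $\cN=\{0,2,3,\ldots\}$. Let $L(n)$ be the mean IP
when every frame is uniform with $r=n$. Then $L(0)=0$ and $L(n)=n+\E L(\cR_n)$, which gives $L(2)=4$,
$L(3)=51/8$ and $L(4)=953/108$. The error $\varepsilon(n)=ne-L(n)$ satisfies
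\begin{equation}
\varepsilon(n)=u_n+\E\varepsilon(\cR_n),\qquad n\ge2. \label{eq:eps}
\end{equation}

\begin{lemma}\label{lem:compare}
Let $y$ be a function on $\cN$, and let $z_n=y(n)-\E y(\cR_n)$. If $0\le z_2\le z_3\le\cdots$, then $y$ is
nondecreasing.
\end{lemma}
\begin{IEEEproof}
We have $y(2)-y(0)=2z_2\ge0$. Let $n\ge3$, and suppose that $y$ is nondecreasing up to $n-1$. With
$\tilde y(m)=y(\min\{m,n-1\})$,
\[
\PR(\cR_n<n)\,(y(n)-y(n-1))=z_n-z_{n-1}+\E\tilde y(\cR_n)-\E\tilde y(\cR_{n-1}).
\]
The right side is nonnegative by Lemma \ref{lem:dominance}a.
\end{IEEEproof}

\begin{theorem}\label{th:increments}
On the collision channel, for every $n\ge3$,
\[
e-\frac{3}{2(n+1)}\le L(n)-L(n-1)\le\beta_n:=e-\frac{3}{4n-1}.
\]
\end{theorem}
\begin{IEEEproof}
For $a>-1$ put $H_a(m)=\sum_{j=1}^m1/(j+a)$ and $\gamma_j=S_j/(j+a)$. By Property \ref{pr:bias},
\begin{equation}
G_a(n):=H_a(n)-\E H_a(\cR_n)=\sum_{k=1}^n\frac1k\,\gamma_n\gamma_{n-1}\cdots\gamma_{n-k+1}. \label{eq:G}
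\end{equation}

\emph{Upper bound.} Take $a=-1/4$. We apply Lemma \ref{lem:compare} to $y=\varepsilon-\frac34H_a$, for
which $z_n=u_n-\frac34G_a(n)$ by (\ref{eq:eps}). To three decimals,
$z_2,\ldots,z_5$ are $0.004$, $0.064$, $0.105$, $0.127$.

Let $n\ge6$ and $\delta_n=1/n+1/(n-1)$. In the notation of Property \ref{pr:u},
\[
e\gamma_j=\frac{\Theta(1/j)}{1-1/(4j)}=1+\frac{3}{4j}+\frac{23}{48j^2}+\cdots
\]
has positive coefficients. So $\gamma_j$ is decreasing, convex and larger than $1/e$, and
$en(n-1)(\gamma_{n-1}-\gamma_n)\ge\frac34+\frac{23}{48}\delta_n$. Now
\[
G_a(n-1)-G_a(n)=\sum_{k=1}^{n-1}\frac{\gamma_{n-k}-\gamma_n}{k}\prod_{j=n-k+1}^{n-1}\gamma_j
-\frac1n\prod_{j=1}^n\gamma_j .
\]
Since $\gamma_1=4/3$ and $\gamma_n\le4/7$, we have $\gamma_1-\gamma_n\ge\gamma_1\gamma_n$, so the term
$k=n-1$ outweighs the subtracted product. Keeping the terms $k=1,2,3$ and using convexity,
\[
\tfrac34n(n-1)\bigl(G_a(n-1)-G_a(n)\bigr)\ge\tfrac34(e^{-1}+e^{-2}+e^{-3})
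\bigl(\tfrac34+\tfrac{23}{48}\delta_n\bigr)\ge0.31+0.19\,\delta_n .
\]
Property \ref{pr:u}b then gives $z_n\ge z_{n-1}$. Hence $y$ is nondecreasing, which is the upper bound.

\emph{Lower bound.} Take $a=1$ and
\begin{equation}
y(m)=\tfrac32H_1(m)+0.19\cdot{\bf 1}(m>0)-\varepsilon(m). \label{eq:y}
\end{equation}
Let $G^*(n)$ be the sum (\ref{eq:G}) without its last term, which equals $P_n/(n(n+1))$. Then
\[
z_n=\tfrac32G^*(n)+Q_n-u_n,\qquad Q_n=\Bigl(0.19+\frac{3}{2n(n+1)}\Bigr)P_n ,
\]
and $z_2,\ldots,z_5$ are $0.002$, $0.029$, $0.047$, $0.065$. From $30\,Q_5<0.28$ and $P_{n+1}\le P_n/2$ we get
\begin{equation}
Q_n\le\frac{0.28}{n(n+1)},\qquad n\ge5. \label{eq:Q}
\end{equation}
For $j\ge2$ we have $e\gamma_j=1-(1-u_j)/(j+1)<1$. Moreover, $\gamma_j\ge\gamma_{j-1}$ is equivalent to
$j(u_{j-1}-u_j)\le1-u_{j-1}$. This is an equality at $j=3$, and by Property \ref{pr:u} the left side
decreases and the right side increases with $j$. So $G^*$ is nondecreasing. For $n\ge6$, Property
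\ref{pr:u}b and (\ref{eq:Q}) give $z_n-z_{n-1}\ge u_{n-1}-u_n-Q_{n-1}>0$. Hence the function (\ref{eq:y})
is nondecreasing, which is the lower bound.
\end{IEEEproof}

Since $L(2)-L(0)=4$, the theorem implies
\begin{equation}
2\le\frac{L(m')-L(m)}{m'-m}\le\beta_n<e,\qquad m<m'\le n,\quad m,m'\in\cN. \label{eq:slope}
\end{equation}

We now let a frame be a pair $(r,p)$, in which each tag independently picks slot $i$ with probability
$p_i$. Its \emph{global loss} and \emph{local loss} are
\[
\Gamma=r+\E L(\cR)-L(n),\qquad \ell=r-\E\cS/\theta_n .
\]
Thus $\ell$ counts the slots wasted with respect to the largest throughput $\theta_n$. Consider any
strategy with finite mean IP, possibly randomized and dependent on the past. Summing over its frames shows
that its mean IP is $L(n)$ plus the expected sum of their global losses.

\begin{theorem}\label{th:collision}
On the collision channel, for every $n\ge2$:
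\begin{enumerate}
\item[(a)] every uniform frame satisfies $\Gamma\ge\ell/6$;
\item[(b)] every frame $(r,p)$ other than the uniform frame of $n$ slots has $\Gamma>0$.
\end{enumerate}
Hence $L(n)$ is the minimal mean IP over all strategies that select both $r$ and $p$, and it is attained only
by using the uniform frame with $r$ equal to the backlog at every step.
\end{theorem}
\begin{IEEEproof}
If $n=2$ or $r=1$, then $\Gamma=\ell$, and Property \ref{pr:D} gives both claims. Assume $n\ge3$ and
$r\ge2$. For a uniform frame,
\begin{equation}
S_{n,r}-S_n=\theta_n(r-n-\ell). \label{eq:SS}
\end{equation}

\textbf{Part I.} Uniform frames with $r=n+k$, $k\ge1$. By Lemma \ref{lem:dominance}b, (\ref{eq:slope}),
(\ref{eq:SS}) and Property \ref{pr:u}c,
\[
\Gamma\ge k-\beta_n\theta_n(k-\ell)\ge\ell-\frac{k}{4n-1}.
\]
Property \ref{pr:D} gives $\ell\ge k^2/(2r)\ge k/(2n+2)$. So $\Gamma\ge\ell(2n-3)/(4n-1)\ge3\ell/11$.

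\textbf{Part II.} Uniform frames with $r=n-h$, $1\le h\le n-2$. For $(n,r)=(3,2)$, $(4,2)$, $(4,3)$, the
pairs $(\Gamma,\ell)$ are $(7/32,5/16)$, $(0.775,0.815)$, $(0.130,0.191)$. Let $n\ge5$, and put
$q_k=\E(\cS_{n,r})_k/\E(\cS_n)_k$. By Property \ref{pr:bias}, $q_k=0$ for $k\ge r$, while for $k\le r$
\[
q_k=\nu_n\cdots\nu_{n-k+1},\qquad
\nu_m=\frac{S_{m,m-h}}{S_m}=\Bigl(1-\frac{h}{(m-h)(m-1)}\Bigr)^{m-1}\ge1-\frac{h}{m-h}.
\]
The function (\ref{eq:y}) is nondecreasing, so $\E y(\cR_{n,r})\ge\E y(\cR_n)$ by Lemma
\ref{lem:dominance}b. Expand $H_1$ by Property \ref{pr:bias}, and use (\ref{eq:SS}), $e\theta_n=1+u_n/n$, and
$\gamma_j<1/e$ for $a=1$, $j\ge2$. This gives
\begin{equation}
\Gamma\ge\ell+\frac{u_n(h+\ell)}{n}-\frac32\sum_{k=1}^{n-1}\frac{1-q_k}{k}\,e^{-k}-Q_n. \label{eq:short}
\end{equation}
Note that $\frac32\sum_{k\ge1}e^{-k}<0.873$.

\emph{Case $h=1$.} Put $N=n-1$. The bounds $\nu_m\ge(m-2)/(m-1)$ telescope to $1-q_k\le k/N$. Also
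$\nu_n=(1-N^{-2})^N\le1-1/N+(N-1)/(2N^3)$, so $\ell=N-n\nu_n\ge1/(2N)$. Property \ref{pr:u}a gives
\[
u_n(1+\ell)\ge\Bigl(\frac12+\frac7{24n}\Bigr)\Bigl(1+\frac1{2N}\Bigr)\ge\frac n{2N},
\]
and (\ref{eq:Q}) gives $Q_n\le0.04/N$. Therefore $\Gamma\ge\ell-0.413/N\ge0.174\,\ell$.

\emph{Case $h\ge2$.} We claim that $q_0=1,q_1,q_2,\ldots$ is convex. It suffices to show that
$\nu_m+1/\nu_{m+1}\ge2$ for $m\ge h+1$. With $w=h/(m-h)$ we have $\nu_m\ge1-w$ and
\[
\frac1{\nu_{m+1}}=\Bigl(1+\frac w{m+1}\Bigr)^m\ge1+w-\frac{w}{m+1}+\frac{m(m-1)w^2}{2(m+1)^2}\ge1+w,
\]
because $w\ge2/(m-2)\ge2(m+1)/(m(m-1))$. This proves the claim, and so
$1-q_k\le k(1-q_1)=k(h+\ell)/n$.

By Property \ref{pr:D} and $rh\ge2(n-2)$, we have $\ell\ge rh^2/(r^2+n^2)\ge3h/(5n)$. By (\ref{eq:Q}),
$Q_n\le0.024\,h/n$. Since $u_n\ge1/2$, (\ref{eq:short}) gives
\[
\Gamma\ge\ell-0.373\,(h+\ell)/n-0.024\,h/n\ge0.26\,\ell .
\]
This completes (a). Since $\ell>0$ for $r\ne n$, it also proves (b) for uniform frames.

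\textbf{Part III.} Arbitrary frames. The loss $\Gamma$ is continuous in $p$ and at least $r-L(n)$, so it has
a minimum over all $(r,p)$. It suffices to show that every minimizer is uniform. A minimizer has
$\Gamma\le0$. It also has all $p_i>0$, since an unused slot can be deleted. Suppose that
$p_1=\min_ip_i<p_2=\max_ip_i$, and put $\lambda_i=np_i$.

We first show that
\begin{equation}
\lambda_1+\lambda_2\le3.2\qquad\mbox{if }n\ge5. \label{eq:loads}
\end{equation}
From $\Gamma\le0$ and (\ref{eq:slope}) we get $r\le\beta_n\theta_n(r-\ell)$. With $D(x)=1-xe^{1-x}$,
Properties \ref{pr:u}c and \ref{pr:D} then give
\[
\sum_iD(\lambda_i)\le\ell\le\frac r{4n}.
\]
Put $T(x)=D(x)+(0.26x-0.25)/n$, so that $\sum_iT(\lambda_i)\le0.26$. The function $T$ is nonnegative. This is
clear for $x\ge1$, and for $x=1-v<1$ we have $nT(x)\ge nv^2/2-0.26v+0.01>0$. As $D(2)>0.264$, it follows
that $\lambda_2<2$, and hence $r\ge3$. If $\lambda_1\le1$, then (\ref{eq:loads}) holds. Otherwise $r<n$.
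Writing $\lambda_1=1+v$ and $\lambda_2=1+w$, Property \ref{pr:D} gives $0.264(2v^2+w^2)\le1/4$. So
$(v+w)^2\le\frac32(2v^2+w^2)<1.44$, and (\ref{eq:loads}) holds again.

Now move probability from slot 2 to slot 1. The derivative of $\Gamma$ in this direction is $-n\Delta$, where
\[
\Delta=\E[L(\cR)\mid\mbox{tag $n$ picks slot 2}]-\E[L(\cR)\mid\mbox{tag $n$ picks slot 1}].
\]
We reach a contradiction by showing that $\Delta>0$. Let $x=p_1/(p_1+p_2)$ and $y=1-x>x$. Let $\pi_k$ be the
probability that exactly $k$ of the other $n-1$ tags pick slot 1 or 2.

Condition on $k$ and on the contents of the other slots. Placing tag $n$ in slot 1 instead of slot 2
increases the mean number of successes by $(y-x)a_k$, where $a_0=0$, $a_1=2$ and, for $k\ge2$,
\begin{align*}
a_k&=\frac{y^k+kyx^{k-1}-x^k-kxy^{k-1}}{y-x}
=x^{k-1}+y^{k-1}-(k-1)\sum_{j=1}^{k-2}x^jy^{k-1-j}\\
&\ge2(x^{k-1}+y^{k-1})-1\ge2^{3-k}-1 .
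\end{align*}
Here we used $k-1\le\binom{k-1}{j}$. In particular $a_2=1$ and $a_3=(y-x)^2>0$. Under the conditioning
$\cR$ takes at most two values. So the contribution to $\Delta$ is $(y-x)a_k$ times one of the slopes
(\ref{eq:slope}). This gives $\Delta>0$ when $n\le4$. For $n\ge5$ it gives
\[
\frac{\Delta}{y-x}\ge4\pi_1+2\pi_2-e\sum_{k\ge4}(1-2^{3-k})\pi_k .
\]
By (\ref{eq:loads}),
\[
\frac{\pi_{k+1}}{\pi_k}\le\frac{3.2}{k+1}\cdot\frac{n-1-k}{n-3.5},\qquad k\le n-1 .
\]
Both $(n-3)(n-4)$ and $(n-2)(n-5)$ are less than $(n-3.5)^2$. Hence $\pi_4\le0.86\,\pi_2$, and
$\pi_k\le\pi_1\,3.2^{k-1}/k!$ for $k\ge5$. Since $\sum_{k\ge5}(1-2^{3-k})\,3.2^{k-1}/k!<1.4$, we obtain
\[
\frac{\Delta}{y-x}\ge(4-1.4e)\pi_1+(2-0.43e)\pi_2>0 .
\]
\end{IEEEproof}

\subsection{General channels}

From now on slot selection is uniform. Each frame carries an overhead $\omega\ge0$. A slot picked by $i$
tags has mean duration $t_i$, and it identifies a random number of those tags, with mean $s_i$. Given the
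choices of the tags, the slots act independently, with laws that depend only on $i$. Define
\[
t(x)=e^{-x}\sum_it_i\frac{x^i}{i!},\qquad s(x)=e^{-x}\sum_is_i\frac{x^i}{i!},\qquad
\eta=\sup_{x>0}\frac{s(x)}{t(x)},\qquad\varphi=t-\frac s\eta .
\]
We assume the following.
\begin{enumerate}
\item[A1)] $0<\inf_it_i\le\sup_it_i<\infty$.
\item[A2)] A slot identifies at most $M$ tags, $s_1>0$, and $s_i\to0$ as $i\to\infty$.
\item[A3)] The supremum $\eta$ is attained at a single point $\lambda$, and $\varphi''(\lambda)>0$.
\end{enumerate}
With all functions evaluated at $\lambda$, put
\begin{equation}
\begin{gathered}
\rho=1-\frac s\lambda\in(0,1),\qquad\tau=-\ln\rho,\qquad\kappa=\lambda^3\varphi'',\\
\zeta=\frac{\lambda\varphi''/2-\omega}{\tau},\qquad
\alpha=\frac1{2\lambda}+\frac{\varphi'''}{2\varphi''},\qquad b=\frac{s-\lambda s'}{\rho\kappa}.
\end{gathered}\label{eq:constants}
\end{equation}
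The letters $c$ and $C$ denote positive constants that depend only on the channel and may change from line
to line. Estimates are meant for large $n$.

Let $K$ be binomial with parameters $n$ and $1/r$. Define $V(0)=0$ and
\begin{equation}
V(n)=\min_{r\ge1}\bigl\{\omega+r\E t_K+\E V(\cR_{n,r})\bigr\}. \label{eq:bellman}
\end{equation}
Solving for $V(n)$ determines it recursively, and the minimum is attained by A1. Summing over frames as
before shows that $V(n)$ is the minimal mean IP, and that an optimal strategy uses only minimizers of
(\ref{eq:bellman}). We call these lengths \emph{optimal}. A length is \emph{locally optimal} if it maximizes
the throughput $S_{n,r}/(\omega+r\E t_K)$.

Put $\Phi(n,r)=r\E[t_K-s_K/\eta]$ and $W(n)=V(n)-n/\eta+\zeta\ln(n+1)$. Then (\ref{eq:bellman}) becomes
\begin{equation}
W(n)=\min_r\bigl\{g(n,r)+\E W(\cR_{n,r})\bigr\},\qquad
g(n,r)=\omega+\Phi(n,r)+\zeta\,\E\ln\frac{n+1}{\cR_{n,r}+1}. \label{eq:W}
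\end{equation}
We write $x=n/r$ and $k=r-n/\lambda$, so that $x-\lambda=-\lambda k/r$. Let
$r_0=\lceil n/\lambda\rceil$, and call $r$ \emph{central} if $\lambda/2\le x\le2\lambda$. For central $r$,
Property \ref{pr:poisson} and Taylor's formula give
\begin{align}
\Phi(n,r)&=r\varphi(x)-x\varphi''(x)/2+O(1/n), \label{eq:Phi}\\
\Phi(n,r)-\Phi(n,r-1)&=\frac\kappa n\Bigl(k-\frac12+\alpha\Bigr)+O\Bigl(\frac{1+k^2}{n^2}\Bigr),
\label{eq:dPhi}\\
\E\cR_{n,r}&=\rho n-\rho\kappa bk+O(1+k^2/n), \label{eq:mean}\\
S_{n,r}-S_{n,r-1}&=\rho\kappa b+O((1+|k|)/n). \label{eq:dS}
\end{align}
To obtain (\ref{eq:dPhi}), treat $r$ as real and integrate
$\partial_r\Phi=\varphi-x\varphi'+(x^2\varphi''+x^3\varphi''')/(2n)+O(n^{-2})$.

\begin{lemma}\label{lem:bounded}
The function $W$ is bounded, and optimal lengths have $k=O(\sqrt n)$.
\end{lemma}
\begin{IEEEproof}
For central $r$, (\ref{eq:Phi}) and Property \ref{pr:frame}a give $g=r\varphi(x)+\chi(x)+O(1/n)$, where
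\[
\chi(x)=\omega-x\varphi''(x)/2-\zeta\ln(1-s(x)/x).
\]
The choice of $\zeta$ makes $\chi(\lambda)=0$. By A3, therefore,
\begin{equation}
\frac{ck^2-C}n\le g(n,r)\le\frac{C(k^2+1)}n,\qquad\mbox{and}\qquad
g(n,r)=\frac{\kappa k^2}{2n}+o(1)\ \mbox{ if }k=O(\sqrt n). \label{eq:g}
\end{equation}

For noncentral $r$ we have $\Phi\ge cr$. Indeed, take any sequence of such frames with $n\to\infty$ along
which $x$ converges in $[0,\infty]$. If the limit $x_0$ is finite, then $\Phi/r\to\varphi(x_0)>0$. If it is
infinite, then $K\to\infty$ in probability, and $\liminf\Phi/r>0$ by A1 and A2. The logarithm in
(\ref{eq:W}) is at most $\ln(n+1)$, and it is $O(r/n)$ when $r\le\sqrt n$. So it is uniformly $o(r)$, and
$g\ge cr$ for noncentral $r$.

Let $w(n)=(n+1)^{-1/2}$. The quantity $\E w(\cR_{n,r})-w(n)$ is nonnegative, and by Jensen's inequality it
is at least $c/\sqrt n$ for central $r$. Hence $(W-w)(n)\ge\E(W-w)(\cR_{n,r})$ for an optimal $r$, and
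$(W+w)(n)\le\E(W+w)(\cR_{n,r_0})$. Both frames identify a tag with positive probability. So for large $n$,
\[
(W-w)(n)\ge\min_{m<n}(W-w)(m),\qquad(W+w)(n)\le\max_{m<n}(W+w)(m),
\]
and $W$ is bounded.

An optimal $r$ now satisfies $g(n,r)\le C\,\PR(\cR_{n,r}<n)$. If it were noncentral, it would be bounded.
Then $\PR(\cR_{n,r}<n)\le S_{n,r}\to0$ by A2, which contradicts $g\ge c$. So $r$ is central, and
(\ref{eq:g}) gives $k=O(\sqrt n)$.
\end{IEEEproof}

\begin{lemma}\label{lem:flat}
For every $a>0$,
\[
\Omega(a):=\limsup_{n\to\infty}\ \max_{|n'-n|\le a\sqrt n}|W(n')-W(n)|=0 .
\]
\end{lemma}
\begin{IEEEproof}
Let $r$ be optimal for $n$, and let $r'=r+\lceil(n'-n)/\lambda\rceil$. Write $\cR=\cR_{n,r}$ and
$\cR'=\cR_{n',r'}$. The two values of $k$ differ by at most one, so (\ref{eq:W}) and (\ref{eq:g}) give
\[
W(n')-W(n)\le\E W(\cR')-\E W(\cR)+o(1).
\]
The same holds with $n$ and $n'$ exchanged. We estimate the right side in two ways.

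The pairs $(n,r)$ and $(n',r')$ are joined by at most $Ca\sqrt n+1$ steps of the form $\pm(0,1)$ or
$\pm(1,1)$. By Property \ref{pr:frame}b, each step changes the mean of $W$ by at most $C/\sqrt n$. Hence
$\Omega(a)\le Ca$.

By Property \ref{pr:frame}c and (\ref{eq:mean}), the two backlogs can be coupled so that
$\E|\cR'-\cR-\rho(n'-n)|=O(1)$. Also $\cR/n\to\rho$ in probability. Since $\rho^{1/2}<\rho^{1/4}$, we have
$|\cR'-\cR|\le\rho^{1/4}a\sqrt{\cR}$ with probability tending to one. Hence
$\Omega(a)\le\Omega(\rho^{1/4}a)$.

Iterating the second estimate and then applying the first proves the lemma.
\end{IEEEproof}

Let $N_j=\rho^{-j}$ and $I_j=\{n:|\ln(n/N_j)|\le\tau+1/j\}$. We write $\|\cdot\|$ for the supremum norm.

\begin{lemma}\label{lem:smooth}
Optimal lengths have $k=O(1)$. Moreover, for large $j$ there are functions $f_j\in C^2(\mathbb R)$ such that
\begin{gather*}
E_j:=\max_{n\in I_j}|W(n)-f_j(\ln(n/N_j))|=O(1/N_j),\\
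A_j:=\|f_j'\|=O(1),\qquad B_j:=\|f_j''\|=O(j),\\
\|f_{j+1}-f_j\|=O(j/N_j),\qquad\|f_{j+1}'-f_j'\|=O(j/\sqrt{N_j}).
\end{gather*}
\end{lemma}
\begin{IEEEproof}
We use the following smoothing at width $w$. Given a function $u$ on $I_j$, form the step function
$y\mapsto u(n)$, where $n$ is the element of $I_j$ nearest to $N_je^y$. Convolve it with a fixed smooth
probability density, rescaled to $[-w,w]$. If the step function oscillates by at most $U$ on intervals of
length $2w$, then the result $p$ satisfies
\begin{equation}
|p(\ln(n/N_j))-u(n)|\le U,\qquad\|p\|\le\|u\|,\qquad\|p'\|\le CU/w,\qquad\|p''\|\le CU/w^2.
\label{eq:mollify}
\end{equation}
Let $f_{j_0}$ be the smoothing of $W$ on $I_{j_0}$ at width $N_{j_0}^{-1/2}$. By Lemma \ref{lem:flat},
$E_{j_0}$ and $A_{j_0}/\sqrt{N_{j_0}}$ are as small as we wish when $j_0$ is large. We now construct
$f_{j+1}$ from $f_j$, with constants independent of $j$ and $j_0$. Write $N=N_j$ and
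$\mu=1+A_j+E_j\sqrt N$.

\emph{Step 1: removing the minimum.} Put $F(m)=f_j(\ln(\max\{m,1\}/N))$ and $d=(W-F){\bf 1}_{I_j}$. Let
$n\in I_{j+1}$ and $k=O(\sqrt n)$. By (\ref{eq:mean}) and Property \ref{pr:frame}a,
$\PR(\cR_{n,r}\notin I_j)\le2\exp(-cN/j^4)$. Also $|W-F|\le Cj\mu$ on $[0,n]$. So, in $L^2$,
\begin{equation}
W(\cR_{n,r})=F(\cR_{n,r})+d(\cR_{n,r})+O(\mu/N). \label{eq:split}
\end{equation}
The standard deviation of $W(\cR_{n,r})$ is therefore at most $C\mu/\sqrt N$. By Property \ref{pr:frame}b,
\begin{equation}
|\E W(\cR_{n,r})-\E W(\cR_{n,r_0})|\le C\mu(|k|+1)/N. \label{eq:lip}
\end{equation}
Insert this and (\ref{eq:g}) in (\ref{eq:W}), use Lemma \ref{lem:bounded}, and minimize the resulting
quadratic in $k$. We get
\begin{equation}
W(n)=\E F(\cR_{n,r_0})+\E d(\cR_{n,r_0})+O(\mu^2/N). \label{eq:linear}
\end{equation}

\emph{Step 2: the new function.} Let $y=\ln(n/N_{j+1})=\ln(\rho n/N)$, and let $\xi$ be standard normal. Fix
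a smooth, compactly supported function $\sigma$ that equals $\sqrt{v(\lambda)/\rho}\,e^{-y/2}$ on
$|y|\le\tau+1$, where $v$ is given by Property \ref{pr:frame}c. Parts a) and c) of that property give
\[
\E F(\cR_{n,r_0})=\tilde f(y)+O(A_j/N),\qquad\tilde f(y):=\E f_j\bigl(y+\sigma(y)\xi/\sqrt N\bigr).
\]
The function $u(n)=\E d(\cR_{n,r_0})$ on $I_{j+1}$ has $\|u\|\le E_j$. By Property \ref{pr:frame}b,
$|u(n+1)-u(n)|\le CE_j/\sqrt N$. Let $p$ be its smoothing at width $\epsilon/\sqrt N$. We fix $\epsilon>0$
so small that (\ref{eq:mollify}) holds with $U=\rho E_j/2$ for all large $j$.

Set $f_{j+1}=\tilde f+p$. By (\ref{eq:mollify}), (\ref{eq:linear}) and differentiation of $\tilde f$,
\begin{align}
E_{j+1}&\le\tfrac12\rho E_j+C\mu^2/N, \label{eq:E}\\
A_{j+1}&\le A_j(1+C/\sqrt N)+CE_j\sqrt N, \label{eq:A}\\
B_{j+1}&\le B_j(1+C/N)+CA_j/\sqrt N+CE_jN. \label{eq:B}
\end{align}
Taylor's formula also gives
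\begin{equation}
\|f_{j+1}-f_j\|\le CB_j/N+E_j,\qquad\|f_{j+1}'-f_j'\|\le C(A_j+B_j)/\sqrt N+CE_j\sqrt N. \label{eq:cauchy}
\end{equation}

\emph{Step 3: solving the recurrences.} Let $z_j=(1+A_j)/\sqrt{N_j}+C_0E_j$. For a sufficiently large
constant $C_0\ge1$, (\ref{eq:E}) and (\ref{eq:A}) give
\[
z_{j+1}\le\sqrt\rho\,z_j(1+Cz_j).
\]
Choose $j_0$ so that $\sqrt\rho\,(1+Cz_{j_0})<1$. Then $z_j$ decays geometrically, so $\prod_j(1+Cz_j)$
converges and $z_j=O(\rho^{j/2})$. Thus $\mu=O(1)$, and in particular $A_j=O(1)$. Next (\ref{eq:E}) gives
$E_j=O(1/N_j)$, (\ref{eq:B}) gives $B_j=O(j)$, and (\ref{eq:cauchy}) gives the last two bounds. Finally,
comparing an optimal $r$ with $r_0$ by (\ref{eq:g}) and (\ref{eq:lip}) gives $ck^2\le C(|k|+1)$.
\end{IEEEproof}

\begin{theorem}\label{th:expansion}
Under A1--A3 and with uniform slot selection, there is a continuously differentiable function $\psi$ with
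$\psi(y+\tau)=\psi(y)$ such that
\[
V(n)=\frac n\eta-\zeta\ln n+\psi(\ln n)+O\Bigl(\frac{\ln n}n\Bigr).
\]
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem:smooth}, the functions $f_j$ converge to some $f\in C^1(\mathbb R)$, with
\begin{equation}
\|f_j-f\|=O(j/N_j),\qquad\|f_j'-f'\|=O(j/\sqrt{N_j}). \label{eq:limit}
\end{equation}
For $|y|\le\tau$ we have $f(y)=\lim_jW(\lceil N_je^y\rceil)$. Since $N_{j+1}e^{y-\tau}=N_je^y$, it follows
that $f(y-\tau)=f(y)$ on $[0,\tau]$. So the restriction of $f$ to $[-\tau,\tau]$ extends to a $C^1$ function
$\psi$ of period $\tau$. The bound on $E_j$ and (\ref{eq:limit}) give $W(n)=\psi(\ln n)+O(\ln n/n)$.
\end{IEEEproof}

On the collision channel we have $\lambda=\varphi''(\lambda)=1$, $\eta=e^{-1}$ and $\rho=1-e^{-1}$, and $V=L$
by Theorem \ref{th:collision}. So $\zeta$ is the constant of \cite{bbc}, and Theorem \ref{th:expansion}
describes the bounded remainder left there. We come to the main theorem for general channels.

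\begin{theorem}\label{th:main}
Assume A1--A3 and uniform slot selection. With the constants (\ref{eq:constants}), put
\[
r_n^{\rm opt}=\frac n\lambda-\alpha-b\bigl(\zeta-\psi'(\ln n)\bigr),\qquad
r_n^{\rm loc}=\frac n\lambda-\alpha-b\zeta\,\frac{\rho\tau}{1-\rho}.
\]
\begin{enumerate}
\item[(a)] Every optimal length satisfies $|r-r_n^{\rm opt}|\le\frac12+O(\ln n/\sqrt n)$.
\item[(b)] Every locally optimal length satisfies $|r-r_n^{\rm loc}|\le\frac12+O(1/n)$.
\item[(c)] If $\lambda$ is irrational and $b\zeta\ne0$, then the backlogs $n$ for which no locally optimal
length is optimal form a set of positive lower density.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) By Lemma \ref{lem:smooth} we need only consider $k=O(1)$. Choose $j$ with $|\ln(n/N_{j+1})|\le\tau$, and
define $h$ by
\[
V(m)=\frac m\eta-\zeta\ln(\rho n)+f_j\Bigl(\ln\frac{\rho n}{N_j}\Bigr)
+\bigl(\psi'(\ln n)-\zeta\bigr)\frac{m-\rho n}{\rho n}+h(m).
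\]
Then $h(\cR_{n,r})$ has $L^2$ norm $O(\ln n/n)$. To see this, use (\ref{eq:split}) and Property
\ref{pr:frame}a. The term $d$ and the linearization of the logarithms contribute $O(1/n)$. The Taylor
remainder of $f_j$ contributes $O(B_j/n)$. Replacing $f_j'$ by $\psi'$ contributes $O(j/n)$, by
(\ref{eq:limit}).

Property \ref{pr:frame}b now gives $\E h(\cR_{n,r})-\E h(\cR_{n,r-1})=O(n^{-3/2}\ln n)$. Let $J(r)$ be the
expression minimized in (\ref{eq:bellman}). By (\ref{eq:dPhi}) and (\ref{eq:dS}),
\[
J(r)-J(r-1)=\frac\kappa n\Bigl(r-\frac12-r_n^{\rm opt}+O\Bigl(\frac{\ln n}{\sqrt n}\Bigr)\Bigr).
\]
An optimal $r$ has $J(r)\le J(r-1)$ and $J(r)\le J(r+1)$, which proves (a).

(b) A locally optimal $r$ minimizes $(\omega+\Phi(n,r))/S_{n,r}$. Let $m_n$ be the minimum. The ratio is
$O(1/n)$ at $r_0$, and it is at least $c/M$ for noncentral $r$. For central $r$ we have
$cn\le S_{n,r}\le n$ and $\Phi\ge ck^2/n-C$. Hence $m_n=O(1/n)$ and $k=O(\sqrt n)$.

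The same $r$ minimizes $\omega+\Phi(n,r)-m_nS_{n,r}$. Comparing it with $r\pm1$ by (\ref{eq:dPhi}) and
(\ref{eq:dS}) gives $k=O(1)$. Then (\ref{eq:Phi}) and (\ref{eq:mean}) give
$m_n=-\zeta\tau/((1-\rho)n)+O(n^{-2})$. So the increment of $\Phi-m_nS$ from $r-1$ to $r$ is
$(\kappa/n)(r-\frac12-r_n^{\rm loc}+O(1/n))$, and (b) follows in the same way as (a).

(c) We have $r_n^{\rm loc}-r_n^{\rm opt}=\delta-b\psi'(\ln n)$, where $\delta=b\zeta(1-\rho\tau/(1-\rho))$.
Since $-\rho\ln\rho<1-\rho$, we have $\delta\ne0$. Suppose that $\delta>0$; the other case is symmetric. Put
$\epsilon=\min\{\delta,1\}/8$. By Rolle's theorem $\psi'$ has a zero, so $|b\psi'|<\delta/2$ on some open
interval $I$.

Suppose that $\ln n\in I+\tau\mathbb Z$, and that the fractional part of $r_n^{\rm loc}-\frac12$ lies in
$[\epsilon,2\epsilon]$. Then a half-integer lies between $r_n^{\rm opt}$ and $r_n^{\rm loc}$, at distance at
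least $\epsilon$ from both. By (a) and (b), for large $n$ it separates the optimal lengths from the locally
optimal ones.

For large $N$, the first condition holds on an interval of at least $cN$ integers in $[1,N]$. Since
$n/\lambda$ is equidistributed modulo one, the second holds for a fraction $\epsilon+o(1)$ of them.
\end{IEEEproof}

\begin{corollary}\label{cor:examples}
Assume uniform slot selection and $\omega=0$.
\begin{enumerate}
\item[(a)] Let all slots have equal length, and let a slot identify all its tags if there are at most $M$ of
them, and none otherwise. The local rule is optimal if and only if $M=1$.
\item[(b)] Let a slot identify a tag exactly when it is alone, and let idle, successful and collided slots
last $t_0>0$, $t_1>0$ and $1$, with $t_0$ algebraic. The local rule is optimal if and only if $t_0=1$.
\end{enumerate}
In both cases, when the local rule fails, it does so on a set of backlogs of positive lower density.
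\end{corollary}
\begin{IEEEproof}
The cases $M=1$ and $t_0=1$ follow from Theorem \ref{th:collision}, because $t_1$ only adds $(t_1-1)n$ to
the IP and does not affect the local rule. In the other cases we check the hypotheses of Theorem
\ref{th:main}c. Conditions A1 and A2 are clear, and A3 implies $\zeta>0$.

(a) Here
\[
e^xs'(x)=\sum_{i<M}\frac{x^i}{i!}-\frac{x^M}{(M-1)!}.
\]
After division by $x^M$ the right side has negative derivative and changes sign. So A3 holds, and $b>0$
because $s'(\lambda)=0$. Multiplying by $(M-1)!$ shows that $\lambda$ is an algebraic integer. If it were
rational, it would be an integer, and it is not $1$ when $M\ge2$. Let $q$ be a prime factor of $\lambda$. The
exponent of $q$ in $i!$ is less than $i$ for $i\ge1$. So at $x=\lambda$ every term above has positive $q$-adic
valuation, except the constant term $1$. The sum then cannot vanish, and therefore $\lambda$ is irrational.

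(b) Here $(t/s)'=((x-1)e^x+1-t_0)/x^2$. The numerator increases from $-t_0$ to $\infty$, with positive
derivative for $x>0$. So A3 holds, and $(1-\lambda)e^\lambda=1-t_0$. If $t_0\ne1$ and $\lambda$ were rational,
then $e^\lambda$ would be algebraic, which contradicts the transcendence of $e$. Finally,
$s-\lambda s'=\lambda^2e^{-\lambda}>0$, so $b>0$.
\end{IEEEproof}

For example, $M=2$ gives $\lambda=(1+\sqrt5)/2$ and, with the coefficients rounded,
\[
r_n^{\rm opt}=n/\lambda-0.212+0.781\,\psi'(\ln n),\qquad r_n^{\rm loc}=n/\lambda-0.065 .
\]
The failure of the local rule concerns exact optimality only. That rule has $k=O(1)$, so the upper bound in
the proof of Lemma \ref{lem:bounded} applies to it, and its mean IP is $V(n)+O(1)$.

\section{Conclusions}

For DF-Aloha with known backlog on the collision channel, the uniform frame with as many slots as tags
remains the unique optimum when the reader may also choose the slot probabilities, for every $n\ge2$. For
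uniform selection on channels satisfying A1--A3, we have determined the minimal mean IP up to a vanishing
error, and the optimal frame length up to a vanishing uncertainty in the rounding, in terms of one periodic
function. On these channels the local rule is not exactly optimal whenever the best load is irrational and
$b\zeta\ne0$. We have not determined for which channels the periodic function is nonconstant.

\appendices
\section{}\label{app:A}

A random variable $X$ dominates $Y$ if $\E f(X)\ge\E f(Y)$ for every nondecreasing $f$. A sufficient
condition is that the ratio $\PR(X=m)/\PR(Y=m)$ be nondecreasing in $m$. The two relations below appear in
\cite{bbc}, and we give different proofs. The numbers $w_d(k)$ used here are the Ward numbers, and the
real-rootedness of their generating polynomials is known (see \cite{debsokal} for background).

\begin{lemma}\label{lem:dominance}
On the collision channel:
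\begin{enumerate}
\item[a)] $\cR_n$ dominates $\cR_{n-1}$;
\item[b)] $\cR_{n,r}$ dominates $\cR_{n,r+1}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
a) Let $f$ be nondecreasing. By Property \ref{pr:bias}a and $\cS_n=n-\cR_n$,
\[
\E f(\cR_n)-\E f(\cR_{n-1})=\Cov(\cR_n,f(\cR_n))/S_n\ge0 .
\]

b) The occupied slots partition the tags into $n-d$ blocks, for a random $d$. Each partition with $n-d$ blocks
has probability $(r)_{n-d}/r^n$. So, given $d$, the partition is uniform, whatever $r$ is. The ratio
$(r)_{n-d}/(r+1)_{n-d}=(r+1-n+d)/(r+1)$ increases with $d$, so $d$ with $r$ slots dominates $d$ with $r+1$
slots. It remains to show that the law of $\cR$ given $d$ dominates its law given $d-1$. This is trivial for
$d=1$.

Let $w_d(k)$ count the partitions of $d+k$ objects into $k$ blocks of size at least two. Then
$\PR(\cR=m\mid d)$ is proportional to $\binom nmw_d(m-d)$. Considering the block of the last object gives
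\begin{equation}
w_d(k)=k\,w_{d-1}(k)+(d+k-1)\,w_{d-1}(k-1). \label{eq:ward}
\end{equation}
So the polynomials $\Pi_d(z)=\sum_kw_d(k)z^k$ satisfy $\Pi_0=1$ and
$\Pi_d=z(1+z)^{1-d}\bigl((1+z)^d\Pi_{d-1}\bigr)'$. By Rolle's theorem all their zeros are real. By Newton's
inequalities $w_d(k)$ is log-concave in $k$, and it is positive for $1\le k\le d$.

At $m=d+k$, the ratio of the two conditional laws is proportional to $w_d(k)/w_{d-1}(k+1)$. By
(\ref{eq:ward}) and log-concavity, this is nondecreasing for $0\le k\le d-2$. It is infinite for $k=d-1$ and
$k=d$.
\end{IEEEproof}

\section{}\label{app:B}

On the collision channel, the case $i=1$ of the first identity below, and the resulting moments, are
equivalent to formulas in \cite{bbc}.

\begin{property}\label{pr:bias}
a) Let $Z_0$ count the empty slots of a uniform frame, and let $Z_1$ count the slots that hold exactly one tag
and identify it. For every $f$ and $i=0,1$,
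\[
\E[Z_if(\cR_{n,r})]=\E Z_i\cdot\E f(\cR_{n-i,r-1}).
\]
b) On the collision channel, $\E(\cS_{n,r})_k=\prod_{j=0}^{k-1}S_{n-j,r-j}$ for $k\le\min\{n,r\}$, and
\[
H_a(n)-\E H_a(\cR_{n,r})=\sum_{k=1}^n\frac{\E(\cS_{n,r})_k}{k\,(n+a)_k}.
\]
\end{property}
\begin{IEEEproof}
Given that a specified slot is counted by $Z_i$, the other slots form a uniform frame with $n-i$ tags. This
proves a). On the collision channel $Z_1=\cS$, and iterating a) gives the factorial moments. The function
$m\mapsto H_a(n)-H_a(n-m)$ has $k$-th forward difference $(k-1)!/(n+a)_k$ at $0$, so Newton's interpolation
formula gives the last identity.
\end{IEEEproof}

\begin{property}\label{pr:u}
We have $e\theta_n=\Theta(1/n)$, where
\[
\Theta(z)=\exp\sum_{j\ge1}\frac{z^j}{j(j+1)}=1+\frac z2+\frac{7z^2}{24}+\frac{3z^3}{16}+\cdots
\]
has positive coefficients. Moreover:
\begin{enumerate}
\item[a)] $u_n$ is decreasing, $u_n\ge\frac12+\frac7{24n}$, and $u_n\le\frac12+\frac3{8n}$ for $n\ge3$;
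\item[b)] $n(n-1)(u_{n-1}-u_n)$ is decreasing and at least $7/24$, and for $n\ge6$ it is at most
$0.308+\frac3{16}\delta_n$, where $\delta_n=1/n+1/(n-1)$;
\item[c)] $\beta_n\theta_n\le4n/(4n-1)$ for $n\ge3$.
\end{enumerate}
\end{property}
\begin{IEEEproof}
The series comes from expanding $1+(1/z-1)\ln(1-z)$, and $u_n=n(\Theta(1/n)-1)$. To six decimals,
$u_2,\ldots,u_6$ are
\[
0.718282,\quad0.624376,\quad0.587101,\quad0.567041,\quad0.554499 .
\]
For a), note that $n(u_n-\frac12)$ decreases to $7/24$ and is below $3/8$ at $n=3$.

For b), $n(n-1)((n-1)^{-i}-n^{-i})$ is a sum of monomials in $1/n$ and $1/(n-1)$. So the quantity in b) equals
$\frac7{24}+\frac3{16}\delta_n$ plus a positive decreasing remainder. The remainder is below $0.016$ at $n=6$.

Part c) is equivalent to $u_n(4-(1+3/e)/n)\le1+3/e$, where $1+3/e>2.1$. By a), the left side is at most
$2+0.45/n-0.7875/n^2<2.07$.
\end{IEEEproof}

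\begin{property}\label{pr:D}
Let $D(x)=1-xe^{1-x}$. On the collision channel every frame $(r,p)$ has $\ell\ge\sum_iD(np_i)$. Moreover,
$D(1+v)$ is at least $v^2/2$ for $-1\le v\le0$, at least $0.264\,v^2$ for $0\le v\le1$, and at least
$v^2/(1+(1+v)^2)$ for $v\ge0$.
\end{property}
\begin{IEEEproof}
With $x=np_i$, slot $i$ succeeds with probability
$\theta_nx(1+\frac{1-x}{n-1})^{n-1}\le\theta_nxe^{1-x}$. This gives the first claim. The function
$D(1+v)/v^2=\int_0^1ze^{-vz}\,dz$ is decreasing, and it equals $1/2$ at $v=0$ and $1-2/e$ at $v=1$. The last
bound follows from $e^v\ge1+v+v^2/2$.
\end{IEEEproof}

\begin{property}\label{pr:poisson}
Let $(a_i)$ be a bounded sequence, let $a(x)=e^{-x}\sum_ia_ix^i/i!$, and let $K$ be binomial with parameters
$n$ and $x/n$. Uniformly for bounded $x$,
\[
\E a_K=a(x)-\frac{x^2}{2n}a''(x)+O(n^{-2}),
\]
and the expansion may be differentiated in $x$.
\end{property}
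\begin{IEEEproof}
Let $\Delta_j$ be the $j$-th forward difference of $(a_i)$ at $0$, so that $\Delta_j=O(2^j)$. Then
\[
a(x)=\sum_j\Delta_j\frac{x^j}{j!},\qquad\E a_K=\sum_j\Delta_j\frac{(n)_j}{n^j}\frac{x^j}{j!}.
\]
Now use $(n)_j/n^j=1-j(j-1)/(2n)+O(j^4/n^2)$, which holds uniformly in $j$.
\end{IEEEproof}

The last property uses the following case of a theorem of Chatterjee \cite[Theorem 2.5]{chatterjee}, who
applies it in the same way to the number of empty boxes. Let $U$ be a function of $n$ i.i.d.\ variables that
changes by at most $B$ when one variable is changed, and let $\sigma^2=\Var U$. Suppose that a symmetric
relation on the values of the variables defines an interaction graph. This means that a mixed second
difference of $U$ in two coordinates vanishes whenever these coordinates are unrelated in all four
configurations involved. Let $\delta-1$ be the degree of one vertex in the graph on $n+4$ such variables.
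Then the Wasserstein distance of $(U-\E U)/\sigma$ from the standard normal law is at most
\begin{equation}
C\sqrt n\,B^2(\E\delta^4)^{1/4}/\sigma^2+nB^3/(2\sigma^3), \label{eq:stein}
\end{equation}
where $C$ is a universal constant.

\begin{property}\label{pr:frame}
Assume A2, let $x=n/r$ range over a compact subset of $(0,\infty)$, and write $\cR=\cR_{n,r}$. The following
hold uniformly for large $n$.
\begin{enumerate}
\item[a)] $\PR(|\cR-\E\cR|>z)\le2e^{-cz^2/n}$. In $L^2$, both $\ln(\cR+1)$ and $\ln\max\{\cR,1\}$ equal
$\ln\E\cR+(\cR-\E\cR)/\E\cR+O(1/n)$.
\item[b)] For every $f$ and $i=0,1$, $\ |\E f(\cR_{n-i,r-1})-\E f(\cR)|\le C\sqrt{\Var f(\cR)/n}$.
\item[c)] There is a smooth positive function $v$ such that all these variables can be realized as functions
of one standard normal variable $\xi$, with $\E|\cR-\E\cR-\sqrt{nv(x)}\,\xi|\le C$.
\end{enumerate}
\end{property}
\begin{IEEEproof}
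Give each tag its slot and an independent uniform mark in $[0,1)$. Generate the outcome of a slot from its
number of tags and the sum of their marks modulo one. Then $\cR$, $Z_0$ and $Z_1$ are functions of $n$ i.i.d.\
variables, and each changes by at most $2M$ when one variable is changed.

a) The bounded differences inequality \cite{mcdiarmid} gives the tail bound $2\exp(-z^2/(2M^2n))$ for all
three variables. Since $\E\cR=n(1-s(x)/x)+O(1)\ge cn$, the expansions follow from Taylor's formula on the event
$\cR\ge\E\cR/2$, whose complement has exponentially small probability.

b) By Property \ref{pr:bias}a the difference equals $\Cov(Z_i,f(\cR))/\E Z_i$. We have $\Var Z_i\le Cn$, and
$\E Z_i\ge cn$ because $s_1>0$. Apply the Cauchy--Schwarz inequality.

c) Let $Y_1$ and $Y_2$ be the numbers of tags identified in two given slots. Apply Property \ref{pr:poisson}
to the occupancy of one slot and to the total occupancy of both. This gives
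\[
\E Y_1=s-\frac{x^2}{2n}s''+O(n^{-2}),\qquad\E Y_1Y_2=s^2-\frac{x^2}{2n}(s^2)''+O(n^{-2}),
\]
so $\Cov(Y_1,Y_2)=-x^2s'(x)^2/n+O(n^{-2})$. Let $Y$ be the number identified in a slot whose occupancy $K'$ is
Poisson with mean $x$. Then
\[
\Var\cR=nv(x)+O(1),\qquad v(x)=\bigl(\Var Y-xs'(x)^2\bigr)/x .
\]
We have $\Cov(Y,K')=xs'(x)$. The variable $Y$ is bounded and nonconstant, so it is not an affine function of
$K'$. Hence $v>0$ by the Cauchy--Schwarz inequality.

Being in the same slot defines an interaction graph for $\cR$, and $\E\delta^4=O(1)$. So (\ref{eq:stein}) is
$O(n^{-1/2})$. On the line the Wasserstein distance is attained by the quantile coupling, and this proves c).
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{abramson} N.~Abramson, ``The ALOHA system: another alternative for computer communications,'' in
\emph{Proc. Fall Joint Computer Conf.}, 1970, pp.~281--285.

\bibitem{schoute} F.~C. Schoute, ``Dynamic frame length ALOHA,'' \emph{IEEE Trans. Commun.}, vol.~31, no.~4,
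pp.~565--568, 1983.

\bibitem{bbc} L.~Barletta, F.~Borgonovo, and M.~Cesana, ``A formal proof of the optimal frame setting for
Dynamic-Frame Aloha with known population size,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014;
arXiv:1202.3914.

\bibitem{zhu} L.~Zhu and T.-S.~P. Yum, ``Optimal framed Aloha based anti-collision algorithms for RFID
systems,'' \emph{IEEE Trans. Commun.}, vol.~58, no.~12, 2010.

\bibitem{zanella} A.~Zanella, ``Adaptive batch resolution algorithm with deferred feedback for practical CSMA
wireless networks,'' Tech. Rep., University of Padova, 2010.

\bibitem{restart} L.~Barletta, F.~Borgonovo, and I.~Filippini, ``Analysis of Dynamic Frame Aloha with frame
restart,'' Technische Universit\"at M\"unchen, mediaTUM document 1231017.

\bibitem{pudasaini} S.~Pudasaini, S.~Shin, and K.~S. Kwak, ``Optimum tag reading efficiency of multi-packet
reception capable RFID readers,'' arXiv:1311.7458, 2013.

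\bibitem{jll} S.~Janson, C.~Lavault, and G.~Louchard, ``Convergence of some leader election algorithms,''
arXiv:0802.1389, 2008.

\bibitem{debsokal} B.~Deb and A.~D. Sokal, ``Higher-order Stirling cycle and subset triangles: total
positivity, continued fractions and real-rootedness,'' arXiv:2507.18959, 2025.

\bibitem{chatterjee} S.~Chatterjee, ``A new method of normal approximation,'' \emph{Ann. Probab.}, vol.~36,
no.~4, pp.~1584--1610, 2008.

\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in
Combinatorics}. Cambridge University Press, 1989, pp.~148--188.
\end{thebibliography}

\end{document}
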